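# Coalition-Proof Equilibria in Common Agency Models with Externalities in Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

I ask whether truthful equilibria remain coalition-proof when principals care about each other's bids. I consider games with finitely many actions, utilities that are linear in bids, no budget limits, and a conflict of interests between the agent and every group of principals. The answer depends on the sign of the externalities. If every bid benefits all other principals, then every truthful equilibrium is coalition-proof and every coalition-proof equilibrium is efficient. However, coalition-proof payoffs need not be truthful. If bids weakly harm the other principals, I give a necessary and sufficient condition for truthful equilibria to be coalition-proof for all valuations. With $n$ principals and a uniform harm $\gamma\in[0,1)$ per unit of bid, this condition is $\gamma<1/(1+\lfloor (n-1)^2/4\rfloor)$. Finally, when externalities have one sign and depend only on the sum of the other bids, I determine all coalition-proof payoffs.

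## 1 Introduction

Common agency games have many equilibria, and applications usually select the truthful ones. The main strategic argument for this choice is due to Bernheim and Whinston (1986). In their model, every truthful equilibrium is coalition-proof, and every coalition-proof equilibrium has the payoffs of a truthful one. Thus, truthful payoffs are exactly those on which the principals can settle when they can talk but cannot sign binding agreements.

This argument assumes that each principal cares only about the agent's action and his own bid. Boultzis (2020) drops this assumption. He shows that, under small externalities in bids, truthful strategies remain best responses, and truthful equilibria remain efficient and easy to calculate.

However, efficiency counts the agent's utility. It does not prevent a group of principals from agreeing on a better deal at the agent's expense. So, does the equivalence between truthful and coalition-proof equilibria survive externalities in bids? I answer this question for games with finitely many actions, utilities that are linear in bids, no budget limits and externalities of one sign. Throughout, I maintain a version of the conflict of interests assumption in Boultzis (2020).

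One might expect trouble from positive externalities, which tempt principals to free ride. In fact, if every bid benefits all other principals, then every truthful equilibrium is coalition-proof. This holds for any pattern of externalities, right up to the point where conflict of interests fails. Moreover, every coalition-proof equilibrium is efficient. Yet, the converse half of the equivalence fails, however weak the externalities are.

Negative externalities work the other way. Suppose that each unit of bid costs every other principal $\gamma\in[0,1)$. Then all coalition-proof payoffs are truthful. However, the two sets coincide for all valuations if and only if

$$\gamma<\frac{1}{1+\lfloor (n-1)^2/4\rfloor}.$$

With ten principals, an externality of five cents per dollar is enough to break the equivalence, although efficiency survives for every $\gamma<1$. I also give the exact condition for arbitrary patterns of negative externalities. It always holds when no externality exceeds $4/(n+2)^2$. Hence, the critical size is asymptotically $4/n^2$.

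The closest earlier result is the theorem of Bernheim and Whinston (1986), which is the case of zero externalities in proposition 3 below. I borrow their idea of deriving core inequalities by induction on coalitions. Coalition-proofness is due to Bernheim, Peleg and Whinston (1987). Konishi, Le Breton and Weber (1999) compare two versions of it in common agency, and Laussel and Le Breton (2001) develop the connection with the core. Dixit, Grossman and Helpman (1997) extend truthful equilibria to general utility functions, and Ko (2011) studies coalition-proofness with non-transferable utility and budgets. These papers on common agency have no externalities in bids. Peters (2001) and Martimort and Stole (2002) observe that direct externalities can cause inefficiency. I know of no earlier comparison of truthful and coalition-proof equilibria under externalities in bids.

Section 2 sets out the model and section 3 states the main results. Section 4 specializes them to cumulative games. Section 5 discusses the assumptions, section 6 gives two applications and section 7 concludes. All proofs are in the appendix.

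## 2 Model

### 2.1 Setting

Let $N=\{1,\dots,n\}$ be the set of principals. For a vector $x$ and $S\subseteq N$, I write $\tilde x_S=\sum_{i\in S}x_i$. The inequality $x\ge y$ is coordinatewise, and $x>y$ means $x\ge y$ and $x\neq y$. The indicator vector of $S$ is $\mathbf 1_S$.

***Agent.*** The agent chooses an action $a$ from a finite set $A$. If he receives the bids $b$, his utility is

$$u_0(a,b)=v_0(a)+\tilde b_N .$$

***Principals.*** Principal $i$ chooses a bidding function $b_i:A\to[0,\infty)$. The vector of the principals' utilities is

$$u(a,b)=v(a)-Mb,$$

where $M=(m_{ij})$ is an $n\times n$ matrix with $m_{ii}=1$. Thus, $m_{ij}$ is the loss that principal $i$ suffers from a unit of $j$'s bid. The valuations $v_0(\cdot)$ and $v(\cdot)$ are arbitrary. I write $M_J$ for the submatrix with rows and columns in $J$.

***Timing.*** The principals announce their bidding functions at the same time. Then the agent acts and collects the corresponding bids.

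### 2.2 Equilibrium

A **profile** is a pair $(a^o,b(\cdot))$ such that $a^o$ maximizes $u_0(a,b(a))$. Its **payoff** is $(y_0,y)$, where $y_0=u_0(a^o,b(a^o))$ and $y=u(a^o,b(a^o))$. A payoff $(y_0',y')$ **dominates** $(y_0,y)$ if $y'>y$. A profile is **efficient** if its outcome is Pareto efficient for the agent and the principals together.

The next two definitions are those of Boultzis (2020), without upper bounds on bids.

**Definition 1.** *Equilibrium*: A profile is an equilibrium if no principal has higher utility in another profile in which the other principals keep their bidding functions.

**Definition 2.** *Truthful equilibrium*: An equilibrium with payoff $(y_0,y)$ is truthful if $u_i(a,b(a))\le y_i$ for all $i$ and $a$, with equality whenever $b_i(a)>0$. I call its payoff a **truthful payoff**.

### 2.3 Coalition-proof equilibrium

Fix a profile and a nonempty $J\subseteq N$. The **$J$-component** is the game between the agent and the principals in $J$, with all other bidding functions held fixed. The fixed bids can be absorbed into the valuations. Hence, the $J$-component is a game of the same form, with matrix $M_J$.

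**Definition 3.** *Coalition-proof equilibrium*: If $n=1$, a profile is coalition-proof if it is an equilibrium. If $n\ge2$, a profile is **self-enforcing** if it is coalition-proof in its $J$-component for every nonempty $J\subsetneq N$. It is coalition-proof if it is self-enforcing and no self-enforcing profile dominates it.

This definition uses Pareto domination. I do not consider the variant in which every deviator must gain strictly, on which see Konishi et al. (1999).

### 2.4 Additional assumptions

**Assumption A.** *Coalitional conflict of interests.* If $d\in R^n$, $d\ne0$ and $\tilde d_N\ge0$, then there is an $i$ with $d_i>0$ and $(Md)_i>0$.

In words, a change in bids that does not hurt the agent must hurt some principal who raised his bid. This strengthens conflict of interests in Boultzis (2020), and it is the property that his argument for small externalities establishes. Every $M_J$ inherits it from $M$.

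**Definition 4.** *Game structure*:

**a)** Externalities are **positive** if $m_{ij}<0$ for all $i\neq j$.

**b)** Externalities are **negative** if $m_{ij}\ge0$ for all $i\ne j$. This includes games without externalities.

**c)** A game is **cumulative** if there are numbers $\gamma_i$ such that $m_{ij}=\gamma_i$ for all $j\neq i$.

**Proposition 1.**

**(i)** With positive externalities, assumption A holds if and only if the spectral radius of $G=I-M$ is less than one.

**(ii)** With negative externalities, assumption A holds if $(n-1)m_{ij}<1$ for all $i\ne j$. It also holds if the game is cumulative and all $\gamma_i<1$.

**(iii)** Under assumption A, for every $S\subseteq N$ there is a unique $\lambda^S\in R^n$ which vanishes outside $S$ and is such that $c^S=\mathbf 1_N-M^{\top}\lambda^S$ vanishes on $S$. Moreover, $\lambda^S_i>0$ for $i\in S$ and $c^S_j>0$ for $j\notin S$.

Proof: See appendix A.1.

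For linear utilities, small externalities in the sense of Boultzis (2020) mean that the game is cumulative and either all $\gamma_i\in(0,1)$ or all $\gamma_i\in(-\frac1{n-1},0)$. Both cases satisfy assumption A.

### 2.5 The core

Let $w_S(a)=v_0(a)+\lambda^S\cdot v(a)$ and $W_S=\max_a w_S(a)$. For every action $a$ and every $b\in R^n$,

$$u_0(a,b)+\lambda^S\cdot u(a,b)=w_S(a)+c^S\cdot b. \tag{1}$$

Thus, the weights $\lambda^S$ make utility transferable between the agent and the principals in $S$. The most that they can share, when nobody else bids, is $W_S$.

**Definition 5.** *Core*: The core is the set of all $(y_0,y)$ such that $y_0+\lambda^S\cdot y\ge W_S$ for every $S\subseteq N$, with equality for $S=N$. A set $S$ is **tight** at a core point if its inequality is an equality. The **frontier** consists of the core points that no core point dominates.

The empty set is allowed here, with $\lambda^\emptyset=0$. For $M=I$ this is the usual core. Otherwise, each coalition has its own weights, as in the hyperplane games of Maschler and Owen (1989). By (1) with $S=N$, a profile whose payoff is in the core is efficient.

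**Definition 6.** *Stability*: A profile is **stable** if, for every nonempty $J\subseteq N$, its payoff in the $J$-component is on the frontier of that component.

Unlike coalition-proofness, stability involves no recursion.

## 3 Results

I start with positive externalities.

**Proposition 2.** *Positive externalities*

Let $M$ have positive externalities and satisfy assumption A.

**(i)** A profile is coalition-proof if and only if it is stable. In particular, every coalition-proof equilibrium is efficient.

**(ii)** Every truthful equilibrium is coalition-proof, and there is at least one.

**(iii)** If $n\ge2$, some game with matrix $M$ and three actions has a coalition-proof payoff that is not truthful.

Proof: See appendix A.3.

The intuition for part (ii) is as follows. A group can gain only by paying less in total. A cut by one member hurts all the others, so they must all cut as well. However, the agent then switches to another action.

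The difficult part is (i), on which the proof of (ii) rests. Without externalities, every inefficient self-enforcing profile is dominated by a truthful equilibrium. Here, moving to a truthful equilibrium can hurt a principal who enjoys the high payments of others. The proof therefore constructs a dominating profile in which some bids may exceed their truthful levels, and shows that no coalition can undo it.

I turn now to negative externalities. Think of $z>0$ as a vector of utility gains. Then $\lambda^S\cdot z$ is what it costs the agent to deliver these gains to the principals in $S$, when he deals with them alone.

**Condition B.** For every nonempty $J\subseteq N$ and every $z>0$ that vanishes outside $J$, there is an $i\in J$ such that

$$\lambda^S\cdot z<\lambda^J\cdot z\quad\text{for all } S\subseteq J\setminus\{i\}.$$

**Proposition 3.** *Negative externalities*

Let $M$ have negative externalities.

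**(i)** Under assumption A, every truthful equilibrium of every game with matrix $M$ is coalition-proof if and only if condition B holds. In that case, truthful and coalition-proof payoffs coincide in every such game.

**(ii)** Assumption A and condition B both hold if $m_{ij}\le 4/(n+2)^2$ for all $i\neq j$.

Proof: See appendix A.4.

The next section shows that the constant 4 cannot be improved.

## 4 Cumulative games

In cumulative games with externalities of one sign, all coalition-proof payoffs can be described. Let $\theta_i=\gamma_i/(1-\gamma_i)$.

**Proposition 4.** *Cumulative negative externalities*

Consider cumulative games with $0\le\gamma_i<1$ for all $i$.

**(i)** The set of coalition-proof payoffs is the frontier. It is nonempty and consists of truthful payoffs.

**(ii)** Truthful and coalition-proof payoffs coincide in every game with the given $\gamma_i$ if and only if

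$$(|L|-1)\,\tilde\theta_{N\setminus L}<1\quad\text{for every nonempty } L\subseteq N. \tag{2}$$

If all $\gamma_i=\gamma$, this is the condition $\gamma<1/(1+\lfloor (n-1)^2/4\rfloor)$.

**(iii)** The core points that minimize the agent's utility are coalition-proof payoffs. If all $\theta_i\ge n^{n/2}$, there are no others.

Proof: See appendix A.5.

To see where (2) comes from, suppose that the agent's credible threats are deals with all but one member of a group $L$. If the principals outside $L$ pay $D$ more in total, then each member of $L$ can pay $D$ less. Total bids fall by $(|L|-1)D$. An outsider $i$ is willing to pay $\theta_i(|L|-1)D$ for this fall. Hence, the outsiders can finance the deal exactly when (2) fails for $L$. The sizes of the two groups multiply, which explains the term $n^2/4$.

By part (iii), sufficiently strong negative externalities make the principals select the minimum-revenue core. Day and Raghavan (2007) and Day and Milgrom (2008) study this selection as a design rule for package auctions. Here it arises from equilibrium play.

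**Proposition 5.** *Cumulative positive externalities*

Consider a cumulative game with positive externalities that satisfies assumption A. A payoff $(y_0,y)$ is coalition-proof if and only if it is in the core, some $S\subsetneq N$ is tight, and

$$y_i+\gamma_iy_0\ \ge\ \min_a\,[v_i(a)+\gamma_iv_0(a)]\quad\text{for all } i. \tag{3}$$

Proof: See appendix A.6.

Thus, subject to (3), the entire relative boundary of the core is coalition-proof. Propositions 4 and 5 together cover all games of section 2.1 that have small externalities.

## 5 Discussion

Two examples show that neither assumption A nor the form of the utilities can simply be dropped. Both have two principals, $A=\{0,1,2\}$ and $u_0=b_1+b_2$. I write $j$ for the rival of $i$. With two principals, the self-enforcing profiles are the equilibria.

**Example 1**

Let $u_i=v_i(a)-b_i+2b_j$, where $v_i(i)=-3$ and $v_i(0)=v_i(j)=0$. This externality, taken from Boultzis (2020), violates assumption A. Zero bids and action 0 form a truthful equilibrium with $y=(0,0)$.

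Now let $b_i(0)=1$, $b_i(i)=0$ and $b_i(j)=2$. Whatever $i$ does, the agent can secure 2. Hence, $i$ gets at most $1$, $1$ and $-2$ from actions $0$, $i$ and $j$ respectively. These bids and action 0 therefore form an equilibrium with $y=(1,1)$. So, the truthful equilibrium is not coalition-proof.

**Example 2**

Let $u_i(0,b)=-b_i$, $u_i(i,b)=-b_i/2$ and $u_i(j,b)=-1-b_i$. There are no externalities, but the marginal utility of money depends on the action. For $t\in[0,1]$, let $b_i(0)=t$, $b_i(i)=2t$ and $b_i(j)=0$.

Whatever $i$ does, the agent can secure $2t$, so $i$ gets at most $-t$. These bids and action 0 form a truthful equilibrium with $y=(-t,-t)$. If $t>0$, it is dominated by the equilibrium with $t=0$. Thus, under definitions 1–3, the equivalence does not extend to general utility functions. Ko (2011) states an equivalence for non-transferable utility under his own definitions, and I do not rely on it.

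## 6 Applications

Consider lobbies and a politician who cares only about contributions, so that $v_0=0$. Let $m_{ij}=\gamma$ for all $i\ne j$. In both applications, action 0 is a compromise and is the only maximizer of $w_N$. Let $x$ be the contributions paid for it and let $p=(1-\gamma)x$. By equations (5) and (7) in the appendix, the core inequalities are

$$\tilde p_{N\setminus S}\ \ge\ \max_a\tilde v_S(a)-\tilde v_S(0).$$

### 6.1 Contributions that benefit rivals

Let $n=2$ and $A=\{0,1,2\}$, with $v(0)=(3,3)$, $v(1)=(4,0)$ and $v(2)=(0,4)$. The core is given by $p_1,p_2\ge1$, and the only truthful outcome is $p=(1,1)$. If $0\le\gamma<1$, this is also the only coalition-proof outcome.

If instead $-1<\gamma<0$, proposition 5 yields the coalition-proof outcomes

$$p\in(\{1\}\times[1,3])\ \cup\ ([1,3]\times\{1\}).$$

This set does not shrink as $\gamma$ tends to zero. Thus, an arbitrarily weak positive externality allows the politician to collect twice his truthful revenue. One lobby overbids on its favourite action, which forces its rival to pay more for the compromise. Since it benefits from that payment, it will not agree to withdraw the threat.

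### 6.2 Contributions that harm rivals

Let $n=3$, $0\le\gamma<1$ and $A=\{0,2,3\}$, with $v(0)=(2,2,2)$, $v(2)=(0,3,0)$ and $v(3)=(0,0,3)$. The core is given by $p\ge0$, $p_1+p_2\ge1$ and $p_1+p_3\ge1$. By lemma 2(c) in the appendix, the truthful outcomes are $p=(t,1-t,1-t)$ for $t\in[0,1]$. They yield

$$y_1=2-\frac{t+2\gamma(1-t)}{1-\gamma},\qquad y_2=y_3=2-\frac{1-t+\gamma}{1-\gamma}.$$

If $\gamma<1/2$, all of them are coalition-proof. If $\gamma>1/2$, all three lobbies strictly prefer a higher $t$. Then the only coalition-proof outcome is the one in which lobby 1 pays for everybody.

## 7 Conclusions

In the linear cumulative games with small externalities, the sign of the externalities determines which half of the Bernheim–Whinston theorem always survives. With positive externalities, truthful equilibria are coalition-proof. With negative externalities, coalition-proof payoffs are truthful. For $n\ge2$, the full equivalence holds for all valuations only in the negative case, and then exactly under condition (2).

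Two questions remain open. First, I have not treated matrices in which some externalities are positive while others are zero or negative. Second, I have not described the coalition-proof payoffs under negative externalities that are not cumulative and violate condition B.

## A Appendix

### A.1 Proof of proposition 1

**(i)** Suppose that the spectral radius $\rho$ of $G$ is less than one. I prove the following stronger property, which I use again below:

**(P)** If $d$ has a positive coordinate, there is an $i$ with $d_i>0$ and $(Md)_i>0$.

If (P) fails, the positive part of $d$ satisfies $d^+\le Gd^+$. Then $d^+\le G^kd^+\to0$, which is a contradiction. Conversely, if $\rho\ge1$, a Perron eigenvector $d>0$ has $Md=(1-\rho)d\le0$ and violates assumption A.

**(ii)** Let $d\neq0$ and $\tilde d_N\ge0$, and let $d_i>0$ be the largest coordinate. The negative coordinates sum to at least $-(n-1)d_i$. Hence $(Md)_i>0$ in the first case. In the second case, $(Md)_i=(1-\gamma_i)d_i+\gamma_i\tilde d_N>0$.

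**(iii)** By assumption A, if $d\ne0$, $d_j\le0$ for $j\notin S$, and $(Md)_i\le0$ for $i\in S$, then $\tilde d_N<0$. If $M_S$ were singular, this would apply both to a kernel vector and to its negative. So, $M_S$ is invertible, and $\lambda^S$ exists and is unique.

By the definition of $c^S$, we have $\tilde d_N=\lambda^S\cdot Md+c^S\cdot d$ for all $d$. For $i\in S$, choose $d$ supported on $S$, such that $Md$ equals $-1$ at $i$ and vanishes on the rest of $S$. Then $-\lambda_i^S=\tilde d_N<0$. For $j\notin S$, choose $d$ supported on $S\cup\{j\}$, such that $d_j=-1$ and $Md$ vanishes on $S$. Then $-c^S_j=\tilde d_N<0$. Q.E.D.

### A.2 Preliminary lemmas

Assumption A holds throughout this subsection.

**Lemma 1.** For every action $a$, floor $f\ge0$ and target $y\in R^n$, there is a unique vector $b=\beta(a,f,y)$ such that

$$b\ge f,\qquad u(a,b)\le y,\qquad u_i(a,b)=y_i\ \text{ whenever } b_i>f_i.$$

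It is continuous in $f$. With positive externalities, $\beta(a,f,y)\le b'$ for every $b'\ge f$ with $u(a,b')\le y$.

Proof: I use the following theorem (Cottle, Pang and Stone, 1992, section 3.3). Suppose that for every $d\neq0$ there is an $i$ with $d_i(Md)_i>0$. Then, for every $q$, there is a unique $x\ge0$ such that $q+Mx\ge0$ and $x\cdot(q+Mx)=0$.

The hypothesis follows from assumption A, applied to $d$ or $-d$. Take $x=b-f$ and $q=y-u(a,f)$. For each $S$, the floors whose solution has $x=0$ outside $S$ and $q+Mx=0$ on $S$ form a closed set, on which the solution is affine. These finitely many sets cover all floors, which gives continuity.

The last claim is the familiar least element property of such problems. Let $d=\beta(a,f,y)-b'$. If $d_i>0$, then $u_i(a,\beta)=y_i\ge u_i(a,b')$, so $(Md)_i\le0$. By (P), $d\le0$. Q.E.D.

Given bidding functions $b(\cdot)$ and a vector $(y_0,y)$, define

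$$s(a)=y_0-u_0(a,b(a)),\qquad r(a)=y-u(a,b(a)),$$

and, for $S\subseteq J\subseteq N$,

$$\sigma(S,J,a)=s(a)+\lambda^S\cdot r(a)+\sum_{j\in J\setminus S}c^S_j\,b_j(a). \tag{4}$$

The weights $\lambda^S_i$ and $c^S_j$ are the same in the $J$-component as in the whole game. Hence, by (1), $\sigma(S,J,a)$ equals $y_0+\lambda^S\cdot y-w_S(a)$, with $w_S$ computed in the $J$-component.

For a profile, I always take $(y_0,y)$ to be its own payoff. Then $s(\cdot)\ge0$, and $\sigma(J,J,a^o)=0$ at the chosen action. Therefore:

- The payoff is in the core of the $J$-component if and only if $\sigma(S,J,a)\ge0$ for all $S\subseteq J$ and all $a$. This is automatic if $r(\cdot)\ge0$.
- In that case, $S$ is tight in the $J$-component if and only if $\sigma(S,J,a)=0$ for some $a$.

Fix a maximizer $a^*$ of $w_N$.

**Lemma 2.**

**(a)** Let $(y_0,y)$ be in the core and let $b(a)=\beta(a,0,y)$. Then $(a^*,b(\cdot))$ is a profile with payoff $(y_0,y)$. If $S$ is tight and $a$ maximizes $w_S$, then $s(a)=0$ and $\sigma(S\cap J,J,a)=0$ for every $J$.

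**(b)** A profile is an equilibrium if and only if it is on the frontier of every $\{i\}$-component. Equivalently, for every $i$, we have $s(a)+r_i(a)\ge0$ for all $a$, and $s(a)=b_i(a)=0$ for some $a$.

**(c)** A payoff is truthful if and only if it is in the core and every principal lies outside some tight set.

**(d)** Truthful payoffs exist. With negative externalities, every frontier point is a truthful payoff.

**(e)** A core point is off the frontier if and only if there is a $z>0$ with $\lambda^S\cdot z\ge\lambda^N\cdot z$ for all tight $S$. Every such point is dominated by a frontier point.

Proof: **(a)** Fix $a$ and let $P=\{i:b_i(a)>0\}$. Then $s(a)=\sigma(P,N,a)\ge0$ by the core inequality for $P$. Thus, all terms in (4) are nonnegative. If $S$ is tight and $a$ maximizes $w_S$, then $\sigma(S,N,a)=0$. Hence $s(a)=0$, $r(a)$ vanishes on $S$, and $b(a)$ vanishes outside $S$. This gives the second claim. The first follows by taking $S=N$ and $a=a^*$.

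**(b)** With a single principal $i$, the frontier is the point $(W_\emptyset,\,W_{\{i\}}-W_\emptyset)$. Every profile has $y_0\ge W_\emptyset$ and $y_0+y_i\le W_{\{i\}}$, and the frontier point is attained by (a). So, a profile is best for $i$ exactly when it has this payoff. The second form follows from (4).

**(c)** A truthful equilibrium has $r(\cdot)\ge0$, so its payoff is in the core. Given $i$, take $a$ with $s(a)=b_i(a)=0$. Then $S=\{j:b_j(a)>0\}$ omits $i$ and has $\sigma(S,N,a)=0$.

Conversely, consider the profile in (a). It has $r(\cdot)\ge0$. If $i$ is outside a tight set, then $\sigma(\emptyset,\{i\},a)=0$ for some $a$. So, the profile is an equilibrium by (b), and it is truthful by construction.

**(d)** By (1) and the invertibility of $M$, the core consists of the points $(u_0(a^*,x),u(a^*,x))$, where $x\in R^n$ satisfies

$$c^S\cdot x\ \ge\ W_S-w_S(a^*)\quad\text{for all } S\subsetneq N. \tag{5}$$

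Any $x$ with large enough coordinates satisfies (5). Starting from any solution, lower $x_1$ as far as (5) allows, then $x_2$, and so on. After step $i$, some constraint with $i\notin S$ binds, and it continues to bind afterwards. By (c), the final vector $x'\le x$ gives a truthful payoff. If externalities are negative and $x'\neq x$, then $M(x-x')>0$, so the starting point was not on the frontier.

**(e)** A dominating core point has the form $(y_0-\lambda^N\cdot z,\ y+z)$ with $z>0$, and the inequalities for the tight sets give the stated condition. Conversely, a small positive multiple of such a $z$ preserves all core inequalities.

For the last claim, minimize $y_0'$ over the core points with $y'\ge y$. This linear program is feasible and is bounded below by $W_\emptyset$. A minimizer is on the frontier, because domination within the core strictly lowers the agent's utility. Q.E.D.

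Call a profile **almost stable** if it is on the frontier of its $J$-component for every nonempty $J\subsetneq N$. For such a profile and every $S\subsetneq N$,

$$\sigma(S,N,a)\ge\sigma(S,S,a)\ge0\ \text{ for all } a,\quad\text{and hence}\quad y_0+\lambda^S\cdot y\ge W_S. \tag{6}$$

Say that a matrix has the **replacement property** if the following holds in every game with this matrix: a frontier point that dominates the payoff of an almost stable profile is itself the payoff of a stable profile.

**Lemma 3.** Suppose that every $M_J$ with $|J|\ge2$ has the replacement property. Then, in every game with matrix $M$, a profile is coalition-proof if and only if it is stable.

Proof: I use induction on $n$. The case $n=1$ is lemma 2(b). Let $n\ge2$. A component of a component is a component. So, by the induction hypothesis, the self-enforcing profiles are the almost stable ones.

The payoff of an almost stable profile satisfies (6) and $y_0+\lambda^N\cdot y=w_N(a^o)\le W_N$. Raising $y_0$ until the last inequality binds gives a core point with the same $y$. Hence, no self-enforcing profile dominates a frontier point. Therefore, stable profiles are coalition-proof.

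Conversely, take an almost stable profile that is not stable. Either its payoff is a core point off the frontier, or $y_0+\lambda^N\cdot y<W_N$. In the second case, raising $y_1$ gives a dominating core point. In both cases, lemma 2(e) gives a dominating frontier point. This point is the payoff of a stable profile, which is self-enforcing. So, the original profile is not coalition-proof. Q.E.D.

**Constructing games.** Choose any vectors $b(a)\ge0$ and $r(a)\ge0$, with $r(0)=0$ for some action $0$. Set $v_0(a)=-\tilde b_N(a)$ and $v(a)=Mb(a)-r(a)$. Then $(0,b(\cdot))$ is a profile with zero payoff, with $s(\cdot)=0$, and with the chosen $r(\cdot)$. I use this construction twice.

### A.3 Proof of proposition 2

Since $M_S^{-1}=\sum_{k\ge0}G_S^k$, we have $\lambda_i^S=\sum_{k\ge0}\sum_{j\in S}(G_S^k)_{ji}$ for $i\in S$. All off-diagonal entries of $G$ are positive. Hence, if $S\subsetneq J$, then $\lambda^S_i<\lambda_i^J$ for every $i\in J$. Lemma 2(e) now gives:

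**(F)** A core point of a $J$-component is on its frontier if and only if some $S\subsetneq J$ is tight.

**Proof of (i).** Every $M_J$ satisfies the hypotheses of the proposition. By lemma 3, it is therefore enough to prove the replacement property for $M$, with $n\ge2$.

Let $(a^o,b(\cdot))$ be almost stable, with payoff $(y_0,y)$. Let $(y_0',y')$ be a frontier point with $y'>y$. By (F), some $T\subsetneq N$ is tight at $(y_0',y')$.

*Step 1: Completing the old bids.* Let $\hat b(a)=\beta(a,b(a),y)$. I claim that for every nonempty $J\subsetneq N$ there are an action $a$ and a set $S\subsetneq J$ such that

$$u_0(a,\hat b(a))=y_0,\qquad u_i(a,\hat b(a))=y_i\ \text{ for } i\in S,\qquad \hat b_j(a)=0\ \text{ for } j\in J\setminus S.$$

By (F), there are $S\subsetneq J$ and $a$ with $\sigma(S,J,a)=0$. By (4) and (6), $\sigma(S,S,a)=0$ and $b(a)$ vanishes on $J\setminus S$. Let $e\in R^n$ agree with $b(a)$ outside $S$ and satisfy $u_i(a,e)=y_i$ for $i\in S$. This vector exists because $M_S$ is invertible. Applying (1) to both $e$ and $b(a)$ gives, for every $Q\subsetneq N$,

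$$0\le\sigma(Q,Q,a)=[y_0-u_0(a,e)]+\lambda^Q\cdot[y-u(a,e)]+c^Q\cdot[e-b(a)].$$

I make three choices of $Q$:

- The choice $Q=S$ gives $u_0(a,e)=y_0$, since $\sigma(S,S,a)=0$.
- For $i\in S$, the choice $Q=S\setminus\{i\}$ then gives $e_i\ge b_i(a)$.
- For $j\notin S$, the choice $Q=S\cup\{j\}$ gives $u_j(a,e)\le y_j$. This $Q$ is a proper subset of $N$, because $|S|\le n-2$.

By the uniqueness in lemma 1, $e=\hat b(a)$. This proves the claim.

*Step 2: Defining the new bids.* By lemma 2(a), $u_0(a,\beta(a,0,y'))\le y_0'$ for every $a$. If $u_0(a,\hat b(a))\neq y_0$, set $b'(a)=\beta(a,0,y')$.

Now suppose that $u_0(a,\hat b(a))=y_0$. Let $P=\{i\in T:u_i(a,\hat b(a))=y_i\}$. Let the floor $f$ vanish on $P$ and agree with $\hat b(a)$ outside $P$. For $\tau\in[0,1]$, put $b^\tau=\beta(a,\tau f,y')$.

Since $\hat b(a)\ge\tau f$ and $u(a,\hat b(a))\le y\le y'$, lemma 1 gives $b^\tau\le\hat b(a)$. In particular, $b^1$ agrees with $\hat b(a)$ outside $P$. By (1),

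$$u_0(a,b^1)+\lambda^P\cdot u(a,b^1)=y_0+\lambda^P\cdot y .$$

Since $u(a,b^1)\le y'$ and $\lambda^P\le\lambda^T$, it follows that

$$u_0(a,b^1)\ \ge\ y_0-\lambda^P\cdot(y'-y)\ \ge\ y_0-\lambda^T\cdot(y'-y)\ \ge\ y_0'.$$

The last inequality holds because $y_0+\lambda^T\cdot y\ge W_T=y_0'+\lambda^T\cdot y'$, by (6). By continuity, there is a smallest $\tau\in[0,1]$ with $u_0(a,b^\tau)=y_0'$. Set $b'(a)=b^\tau$.

*Step 3: The new profile is stable.* By construction, $u_0(a,b'(a))\le y_0'$ and $u(a,b'(a))\le y'$ for all $a$. Moreover, $b'(a)=\beta(a,0,y')$ whenever the latter vector gives the agent $y_0'$. By lemma 2(a), this covers $a^*$ and every maximizer of $w_T$.

Hence, $(a^*,b'(\cdot))$ is a profile with payoff $(y_0',y')$, and it is in the core of every component. By (F), it remains to find a tight proper subset of each nonempty $J$.

If $J\not\subseteq T$, then $T\cap J$ is such a set, by lemma 2(a).

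If $J\subseteq T$, take $a$ and $S$ from step 1. Then $u_0(a,b'(a))=y_0'$. The floor used at $a$ vanishes on $J$, because $S\subseteq P$ and $\hat b(a)$ vanishes on $J\setminus S$. Therefore, every member $j$ of $S'=\{j\in J:b_j'(a)>0\}$ has $u_j(a,b'(a))=y_j'$. By (4), $S'$ is tight in the $J$-component of the new profile. Finally, $b'(a)\le\hat b(a)$ gives $S'\subseteq S\subsetneq J$.

**Proof of (ii).** A truthful equilibrium restricts to a truthful equilibrium of each component. So, it is stable by lemma 2(c) and (F), and coalition-proof by (i). Existence is lemma 2(d).

**Proof of (iii).** Construct a game with $A=\{0,1,2\}$ from

$$b(0)=\mathbf 1_N,\qquad b(1)=\mathbf 1_{N\setminus\{1\}},\qquad b(2)=\mathbf 1_{\{1\}},$$
$$r(0)=0,\qquad r(1)=\mathbf 1_{\{1\}},\qquad r(2)=\mathbf 1_N .$$

If $1\in J$, then $\sigma(J\setminus\{1\},J,1)=0$. If $1\notin J$, then $\sigma(\emptyset,J,2)=0$. So, the profile is stable and hence coalition-proof. By (4), the only tight sets in the whole game are $N$ and $N\setminus\{1\}$. Both contain principal 2, so the payoff is not truthful by lemma 2(c). Q.E.D.

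### A.4 Proof of proposition 3

**Proof of (i).** *Sufficiency.* Suppose that condition B holds, and consider a truthful equilibrium. In each $J$-component, every $i\in J$ lies outside some tight set, by lemma 2(c). Condition B then rules out the vector $z$ of lemma 2(e). Hence, truthful equilibria are stable.

By lemma 2(d), every frontier point is the payoff of a truthful equilibrium. So, $M$ has the replacement property, and the same argument applies to every $M_J$. By lemma 3, the coalition-proof profiles are the stable ones. Thus, truthful equilibria are coalition-proof. Also, coalition-proof payoffs are on the frontier and are therefore truthful.

*Necessity.* Suppose that condition B fails at $J$. Then there are a $z>0$ supported on $J$ and, for each $i\in J$, a set $S_i\subseteq J\setminus\{i\}$ with $\lambda^{S_i}\cdot z\ge\lambda^J\cdot z$. This forces $|J|\ge2$. Construct a game with $A=\{0\}\cup J$ from

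$$b(0)=\mathbf 1_J,\quad r(0)=0,\qquad b(i)=\mathbf 1_{S_i},\quad r(i)=\mathbf 1_{N\setminus S_i}\quad\text{for } i\in J.$$

The resulting profile is a truthful equilibrium, by lemma 2(b). By (4), the tight sets in its $J$-component are exactly $J$ and the sets $S_i$. By lemma 2(e), a frontier point of this component dominates the profile's payoff there. By lemma 2(d), that point is the payoff of a truthful equilibrium $E$ of the $J$-component.

Now take $J$ minimal among the sets at which condition B fails. Then every $M_K$ with $\emptyset\ne K\subsetneq J$ satisfies condition B. By sufficiency, $E$ is coalition-proof in each of its $K$-components, so it is self-enforcing in the $J$-component. Hence, the constructed profile is not coalition-proof in its $J$-component. Therefore, it is not coalition-proof in the whole game.

**Proof of (ii).** Let $\gamma=4/(n+2)^2$. Since $(n-1)\gamma<1$, assumption A follows from proposition 1(ii). The hypothesis passes to submatrices, so it is enough to check condition B at $J=N$.

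For $i\in S$, the equation $c_i^S=0$ gives $\lambda_i^S\le1$. Hence $1-(n-1)\gamma\le c_j^S\le1$ for $j\notin S$. Given $z>0$, let $d=-M^{-1}z$. Then

$$\tilde d_N=-\lambda^N\cdot z<0\qquad\text{and}\qquad \lambda^S\cdot z-\lambda^N\cdot z=c^S\cdot d .$$

Let $d_i=-\mu<0$ be the smallest coordinate of $d$, and let $g$ be the number of positive coordinates. Since $Md\le0$, each positive coordinate is at most $\gamma(n-g)\mu$. Therefore, for every $S$ that omits $i$,

$$c^S\cdot d\ \le\ \gamma g(n-g)\mu-\big(1-(n-1)\gamma\big)\mu\ \le\ \mu\Big[\gamma\Big(\frac{n^2}{4}+n-1\Big)-1\Big]<0 .$$

Q.E.D.

### A.5 Proof of proposition 4

Direct substitution shows that

$$\lambda_i^S=\frac{1}{(1-\gamma_i)(1+\tilde\theta_S)}\ \text{ for } i\in S,\qquad c_j^S=\frac1{1+\tilde\theta_S}\ \text{ for } j\notin S. \tag{7}$$

Given $z\in R^J$, put $\delta_i=z_i/(1-\gamma_i)-\theta_i$. Then $\lambda^S\cdot z=(\tilde\delta_S+\tilde\theta_S)/(1+\tilde\theta_S)$ for $S\subseteq J$. So, $\lambda^S\cdot z\ge1$ if and only if $\tilde\delta_S\ge1$, and likewise for equality. Also, $z\ge0$ if and only if $\delta\ge-\theta$.

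Normalize $\lambda^J\cdot z=1$ in lemma 2(e). A core point of a $J$-component is then off the frontier if and only if there is a $\delta\in R^J$ with

$$\delta\ge-\theta,\qquad\tilde\delta_J=1,\qquad\tilde\delta_S\ge1\ \text{ for all } S \text{ tight in the component}. \tag{8}$$

**Proof of (i).** Take a frontier point and the corresponding profile of lemma 2(a). This profile is in the core of every component. Suppose that it is off the frontier of its $J$-component, and take $\delta$ as in (8). Extend $\delta$ by zero outside $J$. Since $\theta\ge0$, the inequality $\delta\ge-\theta$ is preserved.

If $S$ is tight in the whole game, then $S\cap J$ is tight in the component, by lemma 2(a). Hence $\tilde\delta_S=\tilde\delta_{S\cap J}\ge1$. Thus, (8) holds in the whole game, which is a contradiction.

So, every frontier point is the payoff of a stable profile. The same holds for every $M_J$, and lemma 3 shows that the coalition-proof payoffs form the frontier. The remaining claims follow from lemma 2(d) and 2(e).

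**Proof of (ii).** Condition B fails at $J$ if and only if there is a $\delta\ge-\theta$ in $R^J$ such that $\tilde\delta_J=1$ and every $i\in J$ lies outside some $S_i\subseteq J$ with $\tilde\delta_{S_i}\ge1$.

Suppose that such a $\delta$ exists. Let $L=\{i\in J:\delta_i>0\}$ and $D=\tilde\delta_L-1$. Then $D=-\tilde\delta_{J\setminus L}\le\tilde\theta_{N\setminus L}$. For $i\in L$, we have $1\le\tilde\delta_{S_i}\le\tilde\delta_L-\delta_i$, so $\delta_i\le D$. Summing over $L$ gives $1+D\le|L|D$. Hence $(|L|-1)\tilde\theta_{N\setminus L}\ge1$. Thus, (2) implies condition B, and the two sets of payoffs coincide by proposition 3.

Conversely, suppose that (2) fails for $L$. Then $|L|\ge2$, and $D=1/(|L|-1)$ is at most $\tilde\theta_{N\setminus L}$. Set

$$\delta_i=D\ \text{ for } i\in L,\qquad \delta_i=-\theta_iD/\tilde\theta_{N\setminus L}\ \text{ for } i\notin L,\qquad S_i=L\setminus\{i\}.$$

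Then $\delta\ge-\theta$, $\tilde\delta_N=1$ and $\tilde\delta_{S_i}\ge1$ for all $i$. So, condition B fails at $J=N$. The game constructed in A.4 for this $J$ has a truthful payoff off the frontier. By (i), this payoff is not coalition-proof.

If all $\gamma_i=\gamma$, the largest value of $(|L|-1)(n-|L|)$ is $\lfloor(n-1)^2/4\rfloor$. Substituting $\theta_i=\gamma/(1-\gamma)$ in (2) gives the stated threshold.

**Proof of (iii).** Domination within the core lowers $y_0$, so the minimizers of $y_0$ are on the frontier.

Now take a core point $(y_0,y)$ such that another core point $(y_0',y')$ has $y_0'<y_0$. The vector $z=(y'-y)/(y_0-y_0')$ yields a solution $\delta$ of the system consisting of $\tilde\delta_N=1$ and $\tilde\delta_S\ge1$ for all tight $S$.

A minimal face of this polyhedron is an affine space, defined by linearly independent equations from the system. Choose a maximal nonsingular square submatrix of these equations and set the other variables to zero. By Cramer's rule, each remaining variable is a determinant of zeros and ones divided by a nonzero integer. By Hadamard's inequality, the resulting solution has $|\delta_i|\le n^{n/2}\le\theta_i$ for all $i$. Hence (8) holds, and $(y_0,y)$ is off the frontier. Q.E.D.

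### A.6 Proof of proposition 5

In a cumulative game, $s(a)=0$ implies

$$r_i(a)=y_i+\gamma_iy_0-[v_i(a)+\gamma_iv_0(a)]+(1-\gamma_i)b_i(a). \tag{9}$$

*Necessity.* A coalition-proof profile is stable by proposition 2. So, its payoff is in the core, and some proper subset is tight by (F). By lemma 2(b), for every $i$ there is an action with $s(a)=b_i(a)=0$ and $r_i(a)\ge0$. Then (9) gives (3).

*Sufficiency.* Let $T\subsetneq N$ be tight and choose $k\notin T$. For each $a$, set $b(a)=\beta(a,\tau\mathbf 1_{\{k\}},y)$, where $\tau\ge0$ is the smallest number for which the agent gets $y_0$. Such a number exists by continuity: the agent gets at most $y_0$ at $\tau=0$, and at least $v_0(a)+\tau$ at every $\tau$.

By lemma 2(a), $\tau=0$ at $a^*$ and at the maximizers of $w_T$. Hence, $(a^*,b(\cdot))$ is a profile with payoff $(y_0,y)$, with $s(\cdot)=0$ and $r(\cdot)\ge0$.

If $k\in J$, then $T\cap J$ is a tight proper subset of $J$, by lemma 2(a).

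If $k\notin J$, then $b_j(a)r_j(a)=0$ for all $j\in J$ and all $a$. Choose $i\in J$ and an action $a$ that attains the minimum in (3). By (9), $r_i(a)\ge(1-\gamma_i)b_i(a)$, so $b_i(a)=0$. Therefore, $\{j\in J:b_j(a)>0\}$ is a tight proper subset of $J$.

By (F), the profile is stable. By proposition 2, it is coalition-proof. Q.E.D.
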